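\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Uh}{\hat U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Spurious Local Minima at the Information Limit\\ of Low Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ p.s.d.\ matrix has about $nr$ degrees of freedom, and convex relaxation needs about $3nr$ Gaussian measurements to recover it. We give a factorized objective without tuning parameters that has no spurious local minima with $(5/4+\epsilon)nr$ measurements. Its saddles are strict, so local search succeeds in polynomial time from an arbitrary initialization. If the eigenvalues of the matrix are known up to a small constant relative error, a constrained version has no spurious local minima with $(1+\epsilon)nr$ measurements, which is optimal. Rank-one matrices and multiples of rank-$r$ projections need no side information.
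\end{abstract}

\section{Introduction}

Matrix sensing is the task of finding a p.s.d.\ matrix $X^*\in\R^{n\times n}$ of rank at most $r$ from $m$ linear measurements $y=\A(X^*)$. It is usually solved by local search on
\begin{equation}\label{eq:plain}
f(U)=\|\A(UU^\top)-y\|^2,\qquad U\in\R^{n\times r}.
\end{equation}
Bhojanapalli, Neyshabur and Srebro \cite{bns} proved that $f$ has no spurious local minima under a restricted isometry property (RIP), and hence with $Cnr$ Gaussian measurements for a large constant $C$. Their simulations show a transition near $m=2nr$, which they attribute to the disappearance of spurious minima. This number lies between the $nr$ measurements needed to identify $X^*$ and the $3nr$ needed by trace minimization when $r\ll n$ \cite{dgm,almt}. It suggests that a non-convex problem can be free of traps in a regime where the convex relaxation returns the wrong matrix. How far down does this regime extend?

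RIP cannot answer this question. The sharp condition for \eqref{eq:plain} is $\delta_{2r}<1/2$ \cite{zsl,zhang}, and nuclear norm minimization already succeeds when $\delta_{2r}<1/\sqrt2$ \cite{cz}.

In this paper we keep the variable $U$ and change the objective. We add a concave spectral penalty whose scale is itself optimized. The resulting function has no spurious local minima once $m\ge(5/4+\epsilon)nr$. With rough knowledge of the spectrum of $X^*$, we obtain a problem without spurious local minima for $m\ge(1+\epsilon)nr$. Both results come from one general statement: a local minimum whose penalty is strong enough for its own error satisfies the state evolution equations of approximate message passing (AMP).

\paragraph{Related Work}
The landscape analysis of \cite{bns} was unified in \cite{gjz} and sharpened in \cite{zsl,zhang}. It was extended to the factorized matrix LASSO in \cite{mz} and to weaker isometry conditions in \cite{mcrae}. We know of no published global landscape guarantee below the convex threshold.

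Romanov and Gavish \cite{rg} found, by simulation and state evolution, that AMP with the optimal singular value shrinker \cite{gd} works close to the information limit. See \cite{bmn} for rigorous state evolution with such denoisers. These results concern one trajectory of one algorithm, while ours concern all local minima. Our penalty is the one whose proximal map is that shrinker. Our objective also borrows from the square-root LASSO \cite{bcw}, the log-det heuristic \cite{fhb}, and free energies whose stationary points are AMP fixed points \cite{kmtz}.

We count local minima by a first moment argument of Kac--Rice type. Such counts have been made for the TAP free energy \cite{fmm} and for empirical risks with a bounded number of parameter vectors \cite{ams,mbb}. Approximate critical points were treated in \cite{hs}.

\noindent{\bf Notation.}
Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\|\cdot\|_F,\|\cdot\|,\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. We identify a list of numbers with the corresponding diagonal matrix. A GOE matrix has off-diagonal variance $1/n$. Let $h(x)=x-1-\log x$. For $x\ge2$, let $V(x)\ge1$ solve $V+1/V=x$, and let $\Omega(x)=\log V+1/(2V^2)$. For $0\le x\le2$, let $V(x)=1$ and $\Omega(x)=x^2/4-1/2$. Then $\Omega$ is the logarithmic potential of the semicircle law, and $\Omega'=1/V$ on $[2,\infty)$. Finally, $\beta(\nu)=\nu+1/\nu$ for $\nu\ge1$ and $\beta(\nu)=2$ for $\nu\le1$.

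\section{Formulation and Assumptions}

The measurements are $y_i=\ip{A_i}{X^*}$, where the $A_i$ have i.i.d.\ $\mathcal N(0,1)$ entries. Only their symmetric parts matter, so we regard $\A$ as acting on symmetric matrices. The matrix $X^*$ is deterministic, with top eigenvalues $\theta_1\ge\dots\ge\theta_r\ge0$. Our formulations are equivariant under scaling, so we take $\|X^*\|_F=1$. We let $n\to\infty$ with
\[
\frac m{nr}\to\gamma\in(1,\infty),\qquad r\log L=o(n),
\]
where $L\ge n$ is an accuracy parameter used only in the analysis. So $r$ may be any $o(n/\log n)$, and for bounded $r$ we may take any $L=e^{o(n)}$. We write $\alpha=m/n$. Constants $c,C$ may depend on $\gamma$, and ``w.h.p.'' means with probability tending to one.

Write $q\ge0$ as $q=\vartheta-1/\vartheta$ with $\vartheta\ge1$. Our penalty is
\[
p(q)=2\log\vartheta+1-\vartheta^{-2},\qquad p'(q)=\sqrt{q^2+4}-q=2/\vartheta .
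\]
With $\lambda_i=\lambda_i(UU^\top)$, define
\begin{equation}\label{eq:F}
\Phi_\sigma(U)=\sqrt{\frac2n}\,\frac{\|\A(UU^\top)-y\|}{\sigma}+\sum_{i=1}^rp\Big(\frac{\lambda_i}\sigma\Big),
\qquad F(U)=\inf_{\sigma>0}\big\{\Phi_\sigma(U)+2\alpha\log\sigma\big\}.
\end{equation}
The inner problem is convex in $\log\sigma$. The function $F$ is smooth where the residual is nonzero, and equals $-\infty$ where it vanishes.

The second formulation uses estimates $\hat\theta_i$ of the eigenvalues. Let $\epsilon=\min(\gamma-1,1)$ and $\delta=\epsilon^{3/2}/25$. Let $\psi(\theta)=\theta^2/2$ for $\theta\le1$ and $\psi(\theta)=2\log\theta+1/(2\theta^2)$ for $\theta\ge1$. Consider
\begin{equation}\label{eq:P}
\underset{U,\ \sigma}{\text{minimize}}\ \ \sigma\qquad\text{subject to}\qquad
\hat\Phi_\sigma(U)\le\alpha-11\delta r+\sum_{i=1}^r\psi(\hat\theta_i/\sigma),
\end{equation}
where
\[
\hat\Phi_\sigma(U)=\Phi_\sigma(U)+\frac2\sigma\sum_{i=1}^r\big(\lambda_i-(1+\delta)\hat\theta_i-\delta\sigma\big)_+ .
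\]
Here $\sigma>0$, and we also declare $(U,0)$ feasible if $\A(UU^\top)=y$. Every $U$ is feasible when $\sigma$ is large.

\section{Main Results}

The first result uses nothing about $X^*$ except the bound on its rank.

\begin{thm}\label{thm:free}
Let $\gamma>5/4$. W.h.p., every local minimum $U$ of $F$ satisfies $\|UU^\top-X^*\|_F\le1/L$. If $\theta_r\ge1/L$, then w.h.p.\ every local minimum satisfies $UU^\top=X^*$.
\end{thm}

It follows from a quantitative statement, which also bounds the running time.

\begin{thm}[Strict saddle]\label{thm:saddle}
Let $\gamma>5/4$. There is a constant $K$ such that w.h.p.\ every $U$ with $1/L\le\|UU^\top-X^*\|_F\le L$ satisfies
\[
\|\nabla F(U)\|_F\ge L^{-K}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2F(U))\le-L^{-K}.
\]
\end{thm}

\begin{cor}[Convergence from arbitrary initialization]\label{cor:time}
Let $\gamma>5/4$. W.h.p., from every $U_0$ with $\|U_0\|_F\le L$, gradient and negative curvature steps of suitable length on $F$ reach $\|UU^\top-X^*\|_F\le1/L$ within $L^{O(1)}$ iterations.
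\end{cor}

The second result reaches the number of degrees of freedom.

\begin{thm}\label{thm:known}
Let $\gamma>1$. W.h.p.\ the following holds for all estimates with $\theta_i\le\hat\theta_i\le(1+\delta)\theta_i$. Every feasible point of \eqref{eq:P} satisfies $\|UU^\top-X^*\|_F\le\sqrt{2\alpha}\,\sigma$, and every local minimum satisfies $\|UU^\top-X^*\|_F\le1/L$. If $\theta_r\ge1/L$, every local minimum satisfies $UU^\top=X^*$.
\end{thm}

\noindent{\bf Side Information:} The estimates may depend on the data. If $\theta_1=\dots=\theta_r$, and in particular if $r=1$, then $\hat\theta_i=(1+\delta/2)\|y\|/\sqrt{mr}$ is valid w.h.p.

\noindent{\bf Number of Measurements:} The constant $1$ in Theorem~\ref{thm:known} is optimal for every method. If $\gamma<1$ and $X^*$ has rank $r$, then $\A$ is almost surely onto when restricted to the tangent space at $X^*$, whose dimension is $nr-r(r-1)/2$. The rank-$r$ solutions near $X^*$ then form a manifold of positive dimension. We do not claim that $5/4$ is optimal without side information.

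\section{Proof for an Unknown Spectrum}\label{sec:free}

For $X=UU^\top\ne X^*$, define
\[
E=X-X^*,\qquad s=\frac{\|E\|_F}{\sqrt{2\alpha}},\qquad b=\frac{\|\A(E)\|}{\sqrt{2n}},\qquad T=-\frac{\A^*\A(E)}{nb}.
\]
The loss in $\Phi_\sigma$ is $2b/\sigma$. The gradient of $2b$ in $X$ is $-T$, and $\ip TE=-2b$. Fix an orthonormal $Z\in\R^{n\times r}$ whose span contains the range of $X^*$. We write $\Uh$ for an orthonormal basis of the range of $U$, and $\Pi=I-\Uh\Uh^\top$. We always work on the event of the next lemma. Lemmas stated without proof are proved in Appendix~\ref{sec:supp}.

\begin{lem}\label{lem:iso}
W.h.p., $\|\A\|\le Cn$, $\|\A(M)\|\le C\sqrt m\|M\|_F$ for all $M$ of rank at most $4r$, and $c\le b/(\alpha s)\le C$ for all $U$.
\end{lem}

\subsection{First and second order optimality}

For a diagonal matrix $t$, let $\ell_t(U)=2b+\tr(UtU^\top)$, so that $\nabla\ell_t=2(Ut-TU)$. Let $H_t(U)$ be its Hessian restricted to $\{\Delta:U^\top\Delta=0\}$. If $P$ projects orthogonally to $\A(E)$, then
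\begin{equation}\label{eq:H}
H_t(U)[\Delta,\Delta]=\frac{\|P\A(U\Delta^\top+\Delta U^\top)\|^2}{nb}+2\tr(\Delta t\Delta^\top)-2\ip T{\Delta\Delta^\top}.
\end{equation}
When $U^\top U$ is diagonal and $t=p'(U^\top U/\sigma)$, these are also the gradient and restricted Hessian of $\sigma\Phi_\sigma$. For bounded $t$ and $1/(3L)\le\|E\|_F\le3L$, the first three derivatives of $\ell_t$ are $L^{O(1)}$. Let $\omega=L^{-K_0}$, where the constant $K_0$ is so large that $\omega^{0.01}$ dominates all such factors.

\begin{definition}
Let $U\in\R^{n\times k}$, $0\le k\le r$, have orthogonal columns of squared norms $q_i\ge\omega$, with $1/(2L)\le\|E\|_F\le2L$. Let $t\in[0,4]^k$. The pair $(U,t)$ is \emph{stable} if
\[
\|\nabla\ell_t(U)\|_F\le\omega^{0.9},\qquad H_t(U)\succeq-\omega^{0.4},\qquad\text{and, if }k<r,\quad\Pi T\Pi\preceq2+\omega^{0.4}.
\]
\end{definition}

\subsection{Stable pairs obey state evolution}

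For a stable pair and $\tau>0$, put
\[
\Lambda(\tau)=\alpha\,h\Big(\frac b{\alpha\tau}\Big)+\sum_{i\le k}\Omega\Big(\frac{q_i}\tau+t_i\Big),\qquad V_i=V\Big(\frac{q_i}s+t_i\Big),\qquad z_i=\frac1{V_i}.
\]
The next proposition is our main tool, and is proved in Appendix~\ref{sec:count}. Its $o(\cdot)$ terms hold along every sequence of pairs that meets the hypotheses.

\begin{prop}\label{prop:se}
Let $\gamma>1$. W.h.p.\ the following holds for every stable pair and every $\tau\in[cs,Cs]$ such that $t_i\ge p'(q_i/\tau)$ for all $i$ and $\Lambda(\tau)\le\Lambda(s)+\omega^{0.4}$.

(a) $\Lambda(s)-\Lambda(\tau)=o(r)$.

(b) Suppose $\tau/s\to1$. Then there are a set $I$ of columns, with $\max_{i\notin I}q_i=o(s)$, and numbers $\nu_1,\dots,\nu_{r-|I|}\in[0,1]$ with the following properties. The list $(\theta_j/s)_{j\le r}$ is within $\ell_2$ distance $o(\sqrt r)$ of the decreasing rearrangement of $(V_i)_{i\in I},(\nu_j)_j$, and
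\begin{align}
\alpha&=\sum_{i\in I}a_i+\frac12\sum_j\nu_j^2+o(r),\qquad a_i=1-\frac{z_i^2}2+\frac{(t_i-2z_i)^2}2,\label{eq:se1}\\
b&=\alpha s-\sum_{i\in I}z_iq_i+o(rs).\label{eq:se2}
\end{align}
\end{prop}

These are the equations that $X$ would satisfy if it were obtained by shrinking the top eigenvalues of $X^*+sG$, with $G$ a GOE matrix. A scalar inequality verifies the hypothesis on $\Lambda$.

\begin{lem}\label{lem:54}
For $0<z\le1$, $\kappa=1/z-z$ and $w>0$,
\[
\chi(w,\kappa):=\Omega(\kappa+2z)-\Omega(w\kappa+2z)-(1-w)\kappa z\le\tfrac54h(w).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Let $K=2K_0$, and suppose that $U$ violates both inequalities. Rotate $U$ so that $U^\top U=(q_i)$ is diagonal. Let $\sigma$ attain the infimum in \eqref{eq:F}, and put $\kappa_i=q_i/\sigma$ and $t_i=p'(\kappa_i)$. Stationarity in $\sigma$ reads
\begin{equation}\label{eq:sigma}
b/\sigma=\alpha-\tfrac12\sum_i\kappa_it_i\in[\alpha-r,\alpha].
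\end{equation}
Hence $w=\sigma/s\in[c,C]$. Also $\nabla F=\nabla\Phi_\sigma$ and $\nabla^2F\preceq\nabla^2\Phi_\sigma$ at $U$.

Set the columns with $q_i<\omega$ to zero. This changes the gradient in the other columns by $L^{O(1)}\omega$ and the Hessian by $L^{O(1)}\sqrt\omega$. A zero column has multiplier $p'(0)=2$, so by \eqref{eq:H} the remaining columns form a stable pair. Up to an error $L^{O(1)}\omega$, equation \eqref{eq:sigma} and Lemma~\ref{lem:54} give
\[
\Lambda(s)-\Lambda(\sigma)=\alpha h(w)-\sum_i\chi(w,\kappa_i)\ge(\alpha-\tfrac54r)h(w).
\]
So Proposition~\ref{prop:se} applies with $\tau=\sigma$, and part (a) forces $w\to1$. Since $V(\kappa+p'(\kappa))=2/p'(\kappa)$, we get $\max_i|t_i-2z_i|\to0$. Now \eqref{eq:se1} gives $\alpha\le r+o(r)$, a contradiction.
\end{proof}

Points extremely close to $X^*$ need a separate argument.

\begin{lem}\label{lem:near}
Let $\theta_r\ge1/L$. W.h.p., if $0<\|E\|_F\le L^{-10}$ and $T\Uh=\Uh t$, then $c\le\|t\|_F^2\le2(\alpha-r)+o(r)$.
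\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $\|\A(E)\|>\|y\|$, then scaling $U$ down decreases both the residual and the penalty. So local minima have $\|E\|_F\le C$, and Theorem~\ref{thm:saddle} gives the first claim. For the second, apply the first with $L^{10}$ in place of $L$. A local minimum with $E\ne0$ has $T\Uh=\Uh t$, with $t_i\le2\sigma/q_i\le CsL$ by \eqref{eq:sigma}. Thus $\|t\|_F=o(1)$, contradicting Lemma~\ref{lem:near}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Dropping the penalty gives $F\ge2\alpha\log(cs)$, while $F(U_0)\le C\alpha\log L$. A descent method therefore keeps $\|E\|_F\le L^{O(1)}$. As long as $\|E\|_F\ge1/L$, the first three derivatives of $F$ are $L^{O(1)}$, because the inner problem has curvature at least $2b/\sigma\ge2(\alpha-r)$ in $\log\sigma$. By Theorem~\ref{thm:saddle}, applied with a power of $L$, a gradient or negative curvature step lowers $F$ by $L^{-O(1)}$. The total available decrease is $O(\alpha\log L)$.
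\end{proof}

\section{Proof for a Known Spectrum}

We first show that feasible points have $s<\sigma$, which lets us use Proposition~\ref{prop:se} with $\tau=s$. We then show that a feasible local minimum of $\hat\Phi_\sigma$ leaves slack in the constraint. Let
\[
\varphi_s(q,\theta)=s+\frac{\theta^2+q^2}{2s}-q\,\beta(\theta/s),\qquad c_0=\frac{\sqrt2}3 .
\]

\begin{lem}\label{lem:gordon}
W.h.p., all $U$ with $E\neq0$ satisfy $2b\ge(\alpha-r-o(r))s+\sum_{i\le r}\varphi_s(\lambda_i,\theta_i)$.
\end{lem}

\begin{lem}\label{lem:far}
If $s\ge1$ and $0\le q\le\theta$, then $\varphi_s(q,\theta)+p(q)\ge1+\psi(\theta)$.
\end{lem}

\begin{lem}\label{lem:gap}
Let $q\ge0$, $0<s\le1$, $t=p'(q)$, $z=1/V(q/s+t)$ and $a=1-z^2/2+(t-2z)^2/2$. Then
\[
(2s-1)a-2zq+p(q)-\psi(s/z)\le-c_0(a-1)_+^{3/2}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\emph{Feasible points.} If $\sigma=0$, use Lemma~\ref{lem:iso}. Otherwise rescale to $\sigma=1$, and suppose $s\ge1$. For $q\ge\theta_i$ we have $\partial_q\varphi_s\ge-\min(2,2s/\theta_i)$. The hinge in $\hat\Phi_1$ has slope $2$ and starts at most $3\delta\theta_i+\delta$ above $\theta_i$. So, with the hinge added, Lemma~\ref{lem:far} holds for all $q$ with a loss of at most $8\delta s$. Lemma~\ref{lem:gordon} and $\theta\psi'(\theta)\le2$ now give
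\[
\hat\Phi_1\ge(\alpha-r-8\delta r-o(r))s+r+\sum_i\psi(\theta_i)\ge\alpha-10\delta r-o(r)+\sum_i\psi(\hat\theta_i).
\]
This violates the constraint. Hence $s<\sigma$, which is the first claim.

\emph{Optimality conditions.} Let $(U,\sigma)$ be a local minimum of \eqref{eq:P} with $\sigma>0$ and $E\ne0$. The constraint is active and $U$ is a local minimum of $\hat\Phi_\sigma$, since otherwise $\sigma$ could be lowered. As before, $\|E\|_F\le C$. Stationarity under rotations of $X$ gives $TX=XT$. So we may take the nonzero columns of $U$ to be orthogonal eigenvectors of $T$, with eigenvalues $t_i$. Varying one $q_i$, and then raising all nonzero $q_i$ together, gives
\begin{equation}\label{eq:mult}
0\le t_i-p'(q_i/\sigma)\le2,\qquad\sum_i\big(t_i-p'(q_i/\sigma)\big)\le2\,\#\{j:\lambda_j\ge(1+\delta)\hat\theta_j+\delta\sigma\}.
\end{equation}

Suppose $\|E\|_F\ge1/L$. Let $U'$ consist of the columns with $q_i\ge\omega$, and let $Q=U'^\top U'$. We claim that $(U',t)$ is stable. The gradient condition follows as in Section~\ref{sec:free}. So does the condition on $\Pi T\Pi$, since the hinges see only eigenvalues of size at least $\delta\sigma$. For the Hessian, take $\Delta$ with $U'^\top\Delta=0$ and move $U'$ along
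\[
\xi\mapsto(U'+\xi\Delta)(Q+\xi^2\Delta^\top\Delta)^{-1/2}Q^{1/2}.
\]
The second derivative of $2b$ along this curve is that of $\ell_t$ in direction $\Delta$. The Gram matrix of $U$ changes only in the block that joins retained and deleted columns, and only by $O(\xi\sqrt\omega\|\Delta\|_F)$. The smooth penalty and the eigenvalues above $\delta\sigma/2$ therefore change by at most $L^{O(1)}\omega\xi^2\|\Delta\|_F^2$. This proves the claim.

\emph{The constraint has slack.} Since $t_i\ge p'(q_i/\sigma)\ge p'(q_i/s)$, Proposition~\ref{prop:se}(b) applies with $\tau$ equal to the value of $s$ before deletion. Rescale to $\sigma=1$. We have $t_i\ge2z_i$, and so $q_i=s(V_i+z_i-t_i)\le sV_i$. Hence $\sum_j(\lambda_j-\theta_j)_+^2=o(r)$. The hinges then contribute $o(r)$, and the right side of \eqref{eq:mult} is $o(r)$.

We may therefore replace $t_i$ by $p'(q_i)$ in the conclusions of (b), because $V$ is uniformly continuous and $z_iq_i/s=1+z_i^2-t_iz_i$. As $\psi$ is Lipschitz,
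\begin{align*}
\hat\Phi_1-\alpha-\sum_j\psi(\theta_j)
&=\sum_{i\in I}\big[(2s-1)a_i-2z_iq_i+p(q_i)-\psi(sV_i)\big]-\frac{(1-s)^2}2\sum_j\nu_j^2+o(r)\\
&\le-c_0\sum_{i\in I}(a_i-1)_+^{3/2}+o(r)\ \le\ -c_0\epsilon^{3/2}r+o(r).
\end{align*}
We used Lemma~\ref{lem:gap}, Jensen's inequality, and the bound $\sum_I(a_i-1)\ge\alpha-r-o(r)$ from \eqref{eq:se1}. Since $11\delta<c_0\epsilon^{3/2}$, the constraint is not active. This contradiction proves the second claim.

\emph{Exact recovery.} Let $\theta_r\ge1/L$. By the second claim with $L^{10}$, we may assume $0<\|E\|_F\le L^{-10}$. No hinge is active, so $t_i=p'(q_i/\sigma)$. The lower bound in Lemma~\ref{lem:near} gives $\sigma\ge cL^{-2}$. In units with $\sigma=1$ we thus have $b=o(1)$ and $\lambda_i=\theta_i+o(1)$. Letting $s\to0$ in Lemma~\ref{lem:gap} gives
\[
p(q_i)-\psi(q_i)\le1+e_i-c_0e_i^{3/2},\qquad e_i=t_i^2/2\le2 .
\]
By Lemma~\ref{lem:near}, the mean of the $e_i$ is at most $\gamma-1+o(1)$. The function $e-c_0e^{3/2}$ is concave and increasing on $[0,2]$. Summing over $i$ gives the same slack $c_0\epsilon^{3/2}r-o(r)$, and the same contradiction.
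\end{proof}

\section{Conclusion}

When the spectrum is roughly known, removing all spurious local minima costs no measurements, to first order, beyond those needed for identifiability. When it is unknown, the cost is at most a factor $5/4$. We have not determined the best factor in that case, nor the threshold of the unregularized objective \eqref{eq:plain}. Noisy measurements and ranks proportional to $n$ are also left open.

\begin{thebibliography}{99}\small
\bibitem{almt} D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 2014.
\bibitem{ams} K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\bibitem{bcw} A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso. \emph{Biometrika}, 2011.
\bibitem{bgn} F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
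\bibitem{bmn} R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 2020.
\bibitem{bns} S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. arXiv:1605.07221.
\bibitem{cz} T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. arXiv:1306.1154.
\bibitem{dgm} D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. arXiv:1302.2331.
\bibitem{fmm} Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses, and variational inference. arXiv:1808.07890.
\bibitem{fhb} M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization. \emph{Amer. Control Conf.}, 2003.
\bibitem{gd} M. Gavish, D. Donoho. Optimal shrinkage of singular values. \emph{IEEE Trans. Inf. Theory}, 2017.
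\bibitem{gjz} R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. arXiv:1704.00708.
\bibitem{hs} B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
\bibitem{kmtz} F. Krzakala, A. Manoel, E. Tramel, L. Zdeborov\'a. Variational free energies for compressed sensing. arXiv:1402.1384.
\bibitem{mbb} A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
\bibitem{mcrae} A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
\bibitem{mz} A. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
\bibitem{rg} E. Romanov, M. Gavish. Near-optimal matrix recovery from random linear measurements. arXiv:1705.09958.
\bibitem{sb} J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 1995.
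\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{zhang} R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.
\bibitem{zsl} R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{JMLR}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:se}}\label{sec:count}

\subsection{The exponent}

Let $\Uh\in\R^{n\times k}$ be orthonormal, $s>0$ and $x\in[0,\infty)^k$. Put
\[
Y=X^*/s,\qquad N=\Pi Y\Pi,\qquad W=(I-ZZ^\top)\Uh,\qquad\Gamma=W^\top W,
\]
and assume that $\Gamma$ is invertible. Let $D$ be the symmetric matrix with $D\Uh=\Uh x-Y\Uh$ and $\Pi D\Pi=0$. Define
\[
\C=-\tfrac14\|D\|_F^2+\tfrac12\log\det\Gamma+\sum_i\big(\tfrac12+\Omega(x_i)\big).
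\]
The dependence of $\C$ on $x_i$ is through $\Omega(x_i)-x_i^2/4+x_i(\Uh^\top Y\Uh)_{ii}/2$. So raising each $x_i$ to $\max(x_i,2+\eta^2)$ lowers $\C$ by at most $C\eta^3r$, for $0\le\eta\le1$. With $\eta=0$, the next lemma shows that $\C\le0$ always.

\begin{lem}\label{lem:C}
Let all $x_i\ge2$, and put $V=V(x)$, $z=V^{-1}$, $B=V\Gamma V$ and $D_0=WV\Uh^\top+\Uh VW^\top$. Then
\[
\C\le-\tfrac18(1-\|z\|^2)\tr h(B),\qquad
\|z(B-I)\|_F^2\le\|B-I\|_*,\qquad
\|D-D_0\|_F^2\le-4\C+2\|B-I\|_* .
\]
\end{lem}

\begin{proof}
The columns $d_i$ of $D\Uh$ satisfy $W^\top d_i=x_i\Gamma e_i$, and $\|D\|_F^2=\sum_id_i^\top(2I-\Uh\Uh^\top)d_i$. Minimizing under these constraints gives $\|D\|_F^2\ge2\tr(x^2\Gamma(I+\Gamma)^{-1})$. Let $\gamma_l\in(0,1]$ be the eigenvalues of $\Gamma$, and let $\pi_{il}$ be the squared coordinates of its eigenvectors. Then
\[
2\C\le-\sum_{i,l}\pi_{il}\,g_i(\gamma_lV_i^2),\qquad g_i(u)=\frac{(1+z_i^2)(u-1)}{1+z_i^2u}-\log u .
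\]
We have $g_i(1)=0$ and $g_i'(u)=h'(u)(1-z_i^4u)/(1+z_i^2u)^2$. So $g_i\ge(1-z_i^2)h/4$ on $(0,V_i^2]$. Since $\sum\pi_{il}h(\gamma_lV_i^2)=\tr h(B)$, the first claim follows.

Let $B_\pm$ be the positive and negative parts of $B-I$. Then $zB_+z\preceq\Gamma\preceq I$ and $B_-\preceq I$, so $\tr(zB_\pm^2z)\le\tr B_\pm$. This is the second claim.

Finally, $\ip D{D_0}=2\tr(Vx\Gamma)$ and $\|D_0\|_F^2=2\tr B+2\tr(V\Gamma V\Gamma)$. Substitution gives
\[
\C=-\tfrac14\|D-D_0\|_F^2-\tfrac12\tr h(B)+\tfrac12\|z^{1/2}(B-I)z^{1/2}\|_F^2 .
\]
The last norm is at most $\|z(B-I)\|_F$, which proves the third claim.
\end{proof}

\subsection{Counting}

Let $\mu=\omega^{0.1}$ and $\varrho=\omega^{0.8}$. Let $v_k$ be the volume of a ball of radius $\varrho$ in dimension $(n-k)k$. Round the parameters $(\sqrt{q_i},t_i,\tau)$ of a stable pair to a grid of mesh $\omega^2$. There are $L^{O(r)}$ grid points. Fix one, and put $Q=(q_i)$.

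For $U\in\R^{n\times k}$, write $U=\Uh S$ with $S=(U^\top U)^{1/2}$. Call $U$ \emph{admissible} if $1/(3L)\le\|E\|_F\le3L$, if $\tau/s$ and $b/(\alpha s)$ lie in $[c,C]$, and if
\begin{gather*}
\|S-Q^{1/2}\|_F\le\omega^{0.65},\qquad\|\nabla\ell_t\|_F\le\omega^{0.65},\qquad\|\Pi\nabla\ell_t\|_F\le(1+\tfrac1n)\varrho,\\
H_t+2\mu\succeq0,\qquad\Lambda(\tau)\le\Lambda(s)+\tfrac1n.
\end{gather*}
Give it the weight $\det(H_t+2\mu)$, and define $\C(U)$ using $x_i=q_i/s+t_i$.

\emph{Step 1: a stable pair is surrounded by admissible points.} Given a stable $U_0$ as in the proposition, consider the points
\[
U=U_0+\Delta+\Uh_0R,\qquad\Uh_0^\top\Delta=0,\quad\|(H_t(U_0)+\mu)\Delta\|_F\le\varrho,\quad\|R\|_F\le\omega.
\]
They satisfy $\|U-U_0\|_F\le3\omega^{0.7}$. So $\Pi$ moves by $O(\omega^{0.2})$, and the eigenvalues of $H_t$ move by $o(\mu)$. Also $\|H_t(U_0)\Delta\|_F\le\varrho$, since $H_t(U_0)\succeq-\mu/2$. By Taylor's formula all these points are admissible. Their weights are at least $\det(H_t(U_0)+\mu)$, so the integral of the weight over them is at least $v_kL^{-O(r^2)}$.

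\emph{Step 2: the expected weight of a point.} Fix $U$, and let $a=b/(\alpha s)$ and $G=T+E/s$. The variable $ma^2$ is $\chi^2_m$. Conditioning on $\A(E)$ shows that $G=(1-a)E/s+G_1$, where $G_1$ is an independent GOE matrix projected orthogonally to $E$. If $G$ itself were GOE, then $a$ would be $\mathcal N(1,1/m)$. Comparing the two densities of $a$, we find that on $\{c\le a\le C\}$ the law of $G$ has density at most
\begin{equation}\label{eq:k1}
Ce^{-mh(a)}
\end{equation}
with respect to the GOE. The other $m-1$ rows of $\A$, restricted to $E^\perp$, are standard Gaussian and independent of $G$. From now on we compute under the GOE.

The gradient conditions force $G\Uh=D\Uh+O(\omega^{0.1})$. They also confine $\Pi G\Uh$ to a set of volume $e^{o(nr)}v_k\det(2S)^{-n}$. So their probability is at most
\begin{equation}\label{eq:k2}
e^{o(nr)}\,v_k\det(2S)^{-n}\Big(\frac n{2\pi}\Big)^{nk/2}e^{-n\|D\|_F^2/4}.
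\end{equation}
Here and below, factors $L^{O(r^2)}$ are absorbed in $e^{o(nr)}$.

By Fischer's inequality, restricting $H_t+2\mu$ to those $\Delta$ that are also orthogonal to $Z$ costs such a factor. By \eqref{eq:H}, half of the restricted matrix is at most the matrix in Lemma~\ref{lem:det} below, with parameters $q_i/\tau$, $t_i+2\mu$ and $b/(\alpha\tau)$. Hence the weight is at most
\begin{equation}\label{eq:k3}
2^{nk}e^{n\Lambda(\tau)+o(nr)}.
\end{equation}
The exceptional event of that lemma is negligible, because all weights and volumes, and $1/v_k$, are at most $L^{O(nr)}=e^{o(n^2)}$.

The block $G_\perp=\Pi G\Pi$ is independent of $G\Uh$, and $\Pi T\Pi=N+G_\perp$. For fixed $\eta>0$, call this block \emph{typical} if
\begin{equation}\label{eq:typ}
|\ip{G_\perp}N|\le\eta r,\qquad\sum_{j\le r}\big(\beta(\lambda_j(N))-\lambda_j(N+G_\perp)\big)_+^2\le\eta r .
\end{equation}
We have $\|N\|_F^2\le2\alpha$. The square root of the sum in \eqref{eq:typ} is $1$-Lipschitz in Frobenius norm, and has median $o(\sqrt r)$ by Lemma~\ref{lem:spike}. By Gaussian concentration, \eqref{eq:typ} fails with probability at most $e^{-c_\eta nr}$.

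Call an admissible $U$ \emph{bad} if $G_\perp$ is not typical or if $\C+\Lambda(\tau)-\Lambda(s)\le-\eta r$. Let $S_\perp=U^\top(I-ZZ^\top)U=S\Gamma S$. Multiplying \eqref{eq:k1}--\eqref{eq:k3} and using $\C\le0$, we see that the expected weight of $U$, on the event that it is bad, is at most
\[
v_k\Big(\frac n{2\pi e}\Big)^{nk/2}(\det S_\perp)^{-n/2}\,e^{3r\C(U)-c_\eta'nr}.
\]

\emph{Step 3: integration.} In polar coordinates, Lebesgue measure on $(I-ZZ^\top)U$ becomes
\[
n^{O(r^2)}(2\pi e/n)^{nk/2}(\det S_\perp)^{(n-r-k-1)/2}\,dS_\perp .
\]
By the definition of $\C$, we have $e^{3r\C}\le L^{O(r^2)}(\det S_\perp)^{3r/2}$. The variables $Z^\top U$ and $S_\perp$ range over a set of volume $L^{O(r^2)}$. So the expected total weight of bad points is at most $v_ke^{-c'_\eta nr+o(nr)}$. For $k=0$ the integral is over a single point and the same bound holds.

Apply Markov's inequality and a union bound over $k$ and the grid, and compare with Step 1. W.h.p., every pair as in the proposition lies within $3\omega^{0.7}$ of an admissible point that is not bad. Let $\eta\to0$ slowly. At that point $\C\ge-o(r)$ and $\Lambda(s)-\Lambda(\tau)=o(r)$. The conclusions of the proposition are unaffected by so small a perturbation of $(s,b,q,t)$. This proves (a), and it suffices to prove (b) at the new point.

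\subsection{From the exponent to state evolution}

Write $M\approx M'$ if $\|M-M'\|_F^2=o(r)$. Call $M$ \emph{tame} if $M\approx M'$ for some $M'$ with $\|M'\|=O(1)$. We pass to subsequences freely.

Since $\tau/s\to1$ and $\kappa+p'(\kappa)=\sqrt{\kappa^2+4}$, we have $x_i\ge2-o(1)$. Moreover, $x_i\to2$ forces $q_i/s\to0$ and $t_i\to2$. Raise each $x_i$ to at least $2+\eta^2$, with a new $\eta\to0$ sufficiently slowly. This amounts to raising $t_i$ by $o(1)$. Lemma~\ref{lem:C} gives $\tr h(B)\le(o(r)+C\eta^3r)/(c\eta)=o(r)$, and therefore
\[
\|B-I\|_*=o(r),\qquad\Gamma V=zB\approx z,\qquad D\approx D_0 .
\]
Let $\zeta=(I-z^2)^{1/2}$. The Gram matrix of $\Pi WV$ is $B-Bz^2B$, which is within $o(r)$ of $\zeta^2$ in nuclear norm. By the Powers--St\o rmer inequality, $\Pi WV\approx O\zeta$ for an orthonormal $O$ orthogonal to $\Uh$. Thus
\begin{equation}\label{eq:blocks}
\Uh^\top D\Uh\approx2z,\qquad\Uh^\top Y\Uh\approx V-z,\qquad\Pi D\Uh=-\Pi Y\Uh\approx O\zeta .
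\end{equation}

\emph{$N$ is tame.} Testing \eqref{eq:H} on a single column and using Lemma~\ref{lem:iso} gives $\Pi T\Pi\preceq t_i+Cq_i/s+o(1)$ for every $i$. Let $V_{\min}=\min_iV_i$. With \eqref{eq:typ} and the last stability condition, we get
\begin{equation}\label{eq:cap}
\sum_j(\lambda_j(N)-CV_{\min})_+^2=o(r),\qquad\sum_j(\lambda_j(N)-1)_+^2=o(r)\ \text{ if }k<r\text{ or }V_{\min}\to1 .
\end{equation}
This shows that $N$ is tame unless $k=r$ and $V_{\min}\to\infty$.

In that case, let $j_0$ be the number of eigenvalues of $\Gamma$ above $1/2$. Then $B$ has at least $j_0$ eigenvalues above $V_{\min}^2/2$, so $j_0V_{\min}^2=o(r)$. By \eqref{eq:cap}, the top $j_0$ eigenvalues of $N$ have sum of squares $o(r)$. The square matrix $Z^\top\Uh$ has Gram matrix $I-\Gamma$. So there is an $R$ with $\|R\|\le\sqrt2$ such that $ZZ^\top-ZZ^\top\Uh R$ has rank $j_0$. Hence $N$ differs from the tame matrix $\Pi Y\Uh R\Pi$ by rank at most $j_0$. Weyl's inequalities control its remaining eigenvalues, and $N$ is tame.

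\emph{The spectrum of $Y$.} From $YW=0$ and $W=\Uh\Gamma+\Pi W$ we get $N\,\Pi WV=-\Pi Y\Uh\,\Gamma V$. All four factors have Frobenius norm $O(\sqrt r)$. So \eqref{eq:blocks} and Cauchy--Schwarz give $\|(NO-Oz)\zeta\|_*=o(r)$.

Let $I=\{i:\zeta_i\ge\eta'\}$, with $\eta'\to0$ sufficiently slowly. Then $\|NO_I-O_Iz_I\|_*=o(r)$, and tameness improves this to $NO_I\approx O_Iz_I$. Outside $I$ we have $V_i\to1$, and so $q_i=o(s)$. Let $N_1$ be the compression of $N$ to the orthogonal complement of $O_I$. With $u_i,o_i$ the columns of $\Uh,O$,
\[
N\approx O_Iz_IO_I^\top+N_1,\qquad Y\approx\sum_{i\in I}V_i(\zeta_iu_i-z_io_i)(\zeta_iu_i-z_io_i)^\top+N_1 .
\]
The last matrix has eigenvalues $V_i$, $i\in I$, together with those of $N_1$. Now $Y$ has rank at most $r$, each $V_i\ge1$, and $N_1$ is tame. So the Hoffman--Wielandt inequality gives $\sum_{j>r-|I|}\lambda_j(N_1)^2=o(r)$. If $|I|<r$, the second part of \eqref{eq:cap} applies. Taking $\nu_j=\min(\lambda_j(N_1),1)$ proves the claim about the spectrum.

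\emph{The two equations.} We have $E/s\approx D-\Uh t\Uh^\top-N$ and $G\approx D+G_\perp$. By \eqref{eq:blocks},
\[
2\alpha=\|E/s\|_F^2=\sum_{i\in I}\big[(2z_i-t_i)^2+2\zeta_i^2+z_i^2\big]+\sum_j\nu_j^2+o(r),
\]
which is \eqref{eq:se1}. By \eqref{eq:typ},
\[
2\alpha-2b/s=\ip G{E/s}=\sum_{i\in I}\big[2z_i(2z_i-t_i)+2\zeta_i^2\big]+o(r)=2\sum_{i\in I}z_iq_i/s+o(r),
\]
which is \eqref{eq:se2}. \qed

\section{Supporting Lemmas}\label{sec:supp}

\subsection{Random matrices}

\begin{lem}\label{lem:det}
Let $n'=n-O(r)$, $k\le r$, $a\in[c,C]$, $\kappa_i>0$ and $t_i\ge p'(\kappa_i)$. Let $G'$ be an $n'\times n'$ GOE matrix, and let $J$ be an independent $(m-1)\times n'k$ standard Gaussian matrix. Put
\[
\mathcal H=\frac{(\kappa^{1/2}\otimes I)J^\top J(\kappa^{1/2}\otimes I)}{am}+t\otimes I-I\otimes G' .
\]
For each $\eta>0$ and large $n$, outside an event of probability $e^{-c_\eta n^2}$,
\[
\mathcal H\succeq0\quad\Longrightarrow\quad\log\det\mathcal H\le mh(a)+n'\sum_i\Omega(\kappa_i+t_i)+\eta nr .
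\]
\end{lem}

\begin{proof}
Suppose that along a subsequence the implication fails with probability $e^{-o(n^2)}$. By Gaussian concentration, we can condition on matrices $G'$ for which this remains true and whose spectral measures tend to the semicircle law in quadratic Wasserstein distance.

Replace $G'$ by $\min(G',2)$ and $t_i$ by $t_i+\eta/2$. This increases $\mathcal H$, and raises the right side by at most $\eta nr/2$. Put
\[
M=\bigoplus_i\frac{t_i-G'}{\kappa_i},\qquad M_1=M+\frac{J^\top J}{am}.
\]
Since $\kappa_i+t_i\ge2+\eta/2$, we have $M+1\succeq c\eta$. It suffices to show that $M_1\succeq0$ implies
\[
\log\det M_1-\log\det(M+1)\le mh(a)+o(m).
\]
We may assume $\|J\|_F^2\le2mn'k$. If $n'k=o(m)$, the claim follows from concavity of $\log\det$. Otherwise pass to a subsequence on which $a$, $n'k/m$ and the spectral measure of $M$ converge, the last vaguely. For $w\ge1$,
\[
g_0(w):=\lim\frac1m\tr(M+w)^{-1}=\lim\frac{n'}m\sum_i\kappa_i\Omega'(w\kappa_i+t_i).
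\]
The function $wg_0(w)$ is nondecreasing on $[1,\infty)$. Indeed, $u=\Omega'(w\kappa_i+t_i)$ decreases in $w$, satisfies $u\le p'(\kappa_i)/2\le t_i/2$, and obeys $w\kappa_iu=1+u^2-t_iu$.

By \cite[Theorem 1.1]{sb}, the spectral measure of $M_1$ has a deterministic vague limit. Its transform $g(\lambda)=\lim m^{-1}\tr(M_1+\lambda)^{-1}$ satisfies, for non-real $\lambda$,
\begin{equation}\label{eq:mp}
g(\lambda)=g_0(w(\lambda)),\qquad w(\lambda)=\lambda+\frac1{a+g(\lambda)}.
\end{equation}
For smooth compactly supported $\phi$, the map $J\mapsto\tr\phi(M_1)$ is $O(1)$-Lipschitz, because $J^\top J\preceq am(M_1+1)$. Deviations from the vague limit thus have probability $e^{-cm^2}$. So we may select failing realizations that converge to this limit, which must then be supported on $[0,\infty)$. It follows that $w(\lambda)$ is real and increasing for $\lambda>0$, and that \eqref{eq:mp} holds whenever $w(\lambda)\ge1$.

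Let $\mathcal L(\lambda)=\lim m^{-1}[\log\det(M_1+\lambda)-\log\det(M+1)]$. By the bound on $\|J\|_F$, we have $|\log\det(M_1+\lambda)-\log\det(M+1+\lambda)|=O(m/\lambda)$ for $\lambda\ge2$. So the limit exists and $\mathcal L'=g$. Where $w(\lambda)\ge1$,
\[
\mathcal L(\lambda)=h\big(a(w(\lambda)-\lambda)\big)+\int_1^{w(\lambda)}g_0,
\]
since the two sides have equal derivatives and their difference vanishes at infinity.

Suppose $w_0=w(0+)\ge1$. The function $h(aw)+\int_1^wg_0$ has derivative $(aw+wg_0(w)-1)/w$. The numerator increases and vanishes at $w_0$. Hence $\mathcal L(0+)\le h(a)$.

Otherwise $w(\lambda_1)=1$ for some $\lambda_1\in(0,1)$. On $(0,\lambda_1)$ we have $g(\lambda)\ge1/(1-\lambda)-a$, so
\[
\mathcal L(0+)=h(a(1-\lambda_1))-\int_0^{\lambda_1}g\le h(a).
\]
In both cases we contradict the assumed failure.
\end{proof}

The next lemma is the usual outlier computation (see \cite{bgn}), in a form that is uniform in the spikes.

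\begin{lem}\label{lem:spike}
Let $G$ be a GOE matrix of size $n-O(r)$, let $Z$ be a fixed orthonormal $r$-frame, and let $G^\circ=G-ZZ^\top GZZ^\top$. W.h.p., $\|G-G^\circ\|=o(1)$, and for all $M\succeq0$ with range in the span of $Z$ and all $j\le r$,
\[
|\lambda_j(M+G^\circ)-\beta(\lambda_j(M))|\le o(1)/\max(\lambda_j(M),1).
\]
\end{lem}

\begin{proof}
The first claim holds because $r=o(n)$. Let $J$ and $G'$ be the off-diagonal and lower blocks of $G$. W.h.p.\ $\|G'\|\le2+o(1)$. The semicircle law, the Hanson--Wright inequality and a net give $J^\top(x-G')^{-1}J=\Omega'(x)I+o(1/x)$. This is uniform in $x\ge2+\eta$, by equicontinuity in $1/x$.

By Schur complements, $\lambda_j(M+G^\circ)>x$ exactly when $\lambda_j(Z^\top MZ+J^\top(x-G')^{-1}J)>x$. Since $x-\Omega'(x)=V(x)$ and $V'\ge1$, this locates all eigenvalues above $2+\eta$. Interlacing gives $\lambda_j(M+G^\circ)\ge2-o(1)$. Now let $\eta\to0$.
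\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
The upper bounds are standard, since unit matrices of rank $4r$ have Gaussian width $O(\sqrt{nr})$. For the lower bound, write $E/\|E\|_F=[Z,Z']M[Z,Z']^\top$, where $Z'$ is an $r$-frame orthogonal to $Z$ and $\|M\|_F=1$. Such matrices have an $\eta$-net of size $(C/\eta)^{nr+4r^2}$. Each net point has image of norm below $C'\eta\sqrt m$ with probability at most $(C''\eta)^m$. Since $\gamma>1$, a union bound with a small constant $\eta$ succeeds. For $C'$ large, the upper bound transfers the estimate from the net to all $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
We have $\Pi X^*\Pi=\Pi E(X^*)^\dagger E\Pi$ and $\|T\|_F\le CL$. Hence
\[
c\|E\|_F\le2b=-\ip TE\le\|t\|_F\|E\|_F+CL^2\|E\|_F^2,
\]
which gives the lower bound.

Let $\mathcal T$ be the tangent space at $X^*$, and let $\mathcal T_0=\{ZMZ^\top\}\subset\mathcal T$. The Davis--Kahan theorem gives $\Uh=ZR+O(L^{-8})$ with $R$ orthogonal. So the projection of $T$ on $\mathcal T$ is $T'=ZRtR^\top Z^\top+o(1)$. Let $\mathcal W$ be the Gram operator of $\A$ on $\mathcal T$. Since $T=\sqrt{2/n}\,\A^*v$ for a unit vector $v$, we have $\ip{T'}{\mathcal W^{-1}T'}\le2/n$. W.h.p.\ $\|\mathcal W^{-1}\|\le C/m$. The compression of $\mathcal W^{-1}$ to $\mathcal T_0$ is an inverse Wishart matrix of size $o(m)$ with $m-nr+r^2$ degrees of freedom. W.h.p.\ it equals $(I+o(1))/(m-nr)$, which gives the upper bound.
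\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gordon}]
Let $g\sim\mathcal N(0,I_m)$ and let $G$ be an independent GOE matrix. For continuous $\phi$ on a compact set of matrices $X$, Gordon's comparison theorem in the form of \cite{toh} gives
\[
\Pr\big[\min_X(2b-\phi)<0\big]\le2\Pr\big[\min_X\big(\sqrt{2/n}\,\|g\|\|E\|_F-\ip GE-\phi\big)\le0\big].
\]
Let $\phi$ be the claimed bound. By exhaustion, it suffices to show that w.h.p.\ the last expression is positive for all $X\ne X^*$. We have $\sqrt{2/n}\|g\|\|E\|_F=(2\alpha-o(r))s$, $\alpha s=\|E\|_F^2/(2s)$ and $\ip GE=\ip{G^\circ}X+o(rs)$. So the first two terms equal
\[
(\alpha-o(r))s+\frac{\|X\|_F^2+\|X^*\|_F^2}{2s}-\ip{X^*/s+G^\circ}X .
\]
Apply von Neumann's trace inequality and Lemma~\ref{lem:spike}. The resulting error is
\[
o(1)\sum_i\frac{\lambda_i}{\max(\theta_i/s,1)}\le o(1)\sum_i(s+|\lambda_i-\theta_i|)=o(rs).\qedhere
\]
\end{proof}

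\subsection{Scalar inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:54}]
We may assume $\kappa>0$. Let $x=w\kappa+2z$.

\emph{Case $x\le2$.} Then $w<1$. With $u=z^{-2}$,
\[
\chi=\tfrac12(\log u+1/u-1)-\frac{w^2(u-1)^2}{4u}.
\]
On $u\ge1$ this is maximal at $u=2/w^2-1$. Hence $\chi-h(w)\le d(w):=\frac12\log(2-w^2)-w+w^2$. Now
\[
(h/4-d)'=-\frac{(1-w)\,\pi(w)}{w(2-w^2)},\qquad\pi(w)=2w^3+\tfrac34w^2-2w+\tfrac12 .
\]
The polynomial $\pi$ is convex on $[0,1]$, with $\pi(0.32)>0>\pi(1/3)$ and $\pi(1)>0$. So $h/4-d$ decreases, then increases, and then decreases to $0$ at $w=1$. Its interior minimum lies in $[0.32,1/3]$. On that interval $h$ and $d$ both decrease, and $h(1/3)/4>0.107>0.103>d(0.32)$. Thus $d\le h/4$.

\emph{Case $x>2$.} Let $g=1/V(x)$, $v=z/g$ and $e=(g-z)^2/(1-z^2)$. Substitution gives
\[
w=v(1+e),\qquad\chi-h(w)=\log(1+e)-e\Big(v+\frac{1-z^2}2\Big).
\]
This is nonpositive if $v\ge1$. If $v<1$, use $z\le v$ and maximize over $e$ to get
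\[
\chi-h(w)\le h\big(1-(1-v)^2/2\big)\le0.195(1-v)^4.
\]
The last step uses $h(1-u)\le0.78u^2$ for $0\le u\le1/2$. Let $\xi=1-w$. From $g\le1$ we get $e\le(1-v)/(1+v)$, and so $1-v\le2\xi/(1+\xi)$. Comparing power series gives $h(w)\ge\xi^2/(2-4\xi/3)$. Therefore
\[
\frac{\chi-h(w)}{h(w)}\le6.24\cdot\xi\Big(1-\frac{2\xi}3\Big)\cdot\frac\xi{(1+\xi)^4}\le6.24\cdot\frac38\cdot\frac{27}{256}<\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
For $s=1$, the function $\varphi_1+p$ is convex in $q$. Its minimum is $1+\psi(\theta)$, attained at $q=(\theta-1/\theta)_+$. For $s\ge\theta$, the function $\varphi_s$ increases in $s$. It remains to treat $1\le s\le\theta$, where
\[
\varphi_s=\frac{ds}\theta+\frac{d^2}{2s},\qquad d=\theta-q .
\]
If $d\le2/\theta$, this again increases in $s\ge1$. Otherwise use $\varphi_s\ge\sqrt{2d^3/\theta}$. This bound equals $\varphi_1$ at $d=2/\theta$, so it suffices to show that $\sqrt{2d^3/\theta}+p(\theta-d)$ increases on $[2/\theta,\theta]$. With $u=d/\theta\ge2/\theta^2$ we have $q=\theta(1-u)\ge u^{-1/2}-u^{1/2}$. Hence $p'(q)\le2\sqrt u$, which is less than the derivative $\frac32\sqrt{2u}$ of the first term.
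\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $\theta=s/z$. For $s\le u\le\min(\theta,1)$, let $q(u)$ solve $q+up'(q)=\theta+u^2/\theta$. Define $a(u)$ using $t=p'(q(u))=2/\vartheta$ and $z=u/\theta$. At $u=s$ these are the given values. Put
\[
M(u)=ua-2zq+p(q)=\frac{(\theta-q)^2}{2u}-\frac{qu}\theta+p(q).
\]
For $\theta\le u\le1$, put $a(u)=\theta^2/(2u^2)$ and $M(u)=\theta^2/(2u)$. The displayed expression is stationary in $q$, so $M'=-a$ throughout. Also $M(1)=\psi(\theta)$. The quantity to be bounded is therefore
\[
M(s)-(1-s)a(s)-M(1)=-\int_s^1\big(a(s)-a(u)\big)\,du .
\]
The equation $\vartheta+(2u-1)/\vartheta=\theta+u^2/\theta$ implies $u\vartheta\le\theta\le\vartheta$. So $d=t-2z$ satisfies $0\le d\le2(1-u)$. Differentiating,
\[
d'=\frac{2d}{\vartheta^2+1-2u}-\frac2\theta\le0,
\]
because $\theta d=2\theta/\vartheta-2u\le\vartheta^2+1-2u$. Thus $a(u)$ is nonincreasing, and $a(u)\le1+2(1-u)^2$. With $e=(a(s)-1)_+\le2(1-s)^2$, the integral is at least
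\[
\int_0^{\sqrt{e/2}}(e-2v^2)\,dv=c_0e^{3/2}.\qedhere
\]
\end{proof}

\end{document}
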